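# Near-Optimal Regret for Distributed Pricing in Multipath Networks without Strong Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Network Utility Maximization (NUM) with a fixed population of rate-limited sources that only respond to posted link prices. Utilities are unknown and need not be strongly concave, and each source has at most $J$ routes. Over $k$ rounds, the dual subgradient method incurs a regret (lost utility plus a penalty on cumulative overload) of order $\sqrt{k}$.

We present a randomized distributed method whose expected normalized regret is of order $\sqrt{J}$, up to logarithms of $k$, $J$ and the number $\Delta$ of links available to a source. For fixed $J$ and $\Delta$, the utility shortfall and overload of the average traffic actually sent are thus $O(\log^{3/2}k/k)$. The horizon is known, and prices may be negative. A link measures only its total flow, but it knows the routes and maximal rates of its sources and sees the prices of those routes. For $\Delta\ge 8J^2$, even a fully informed central planner suffers regret of order $\sqrt{\min\{J,k\}}$ in the worst case.

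## 1 Introduction

The appeal of the NUM framework [11, 14] is that the network needs no cooperation from its users. Links post prices, each source does what is best for itself, and links revise their prices after seeing the flow. This is a subgradient method on the dual problem, and its error after $k$ rounds is of order $1/\sqrt{k}$ [17].

Beck, Nedić, Ozdaglar and Teboulle [3] obtained a distributed $O(1/k)$ rate by assuming strongly concave utilities, which make the dual smooth. This assumption excludes linear utilities and all-or-nothing demands. It also fails whenever a source has two routes and values only its total rate. In these cases demand is discontinuous, and there may be no price vector at which it is close to optimal.

The known remedies change the model.

- Proximal and smoothing methods [13, 16, 20] give the sources a modified problem to solve. They can reach the rate $O(1/k)$, but the sources are no longer price takers.
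- Cutting-plane methods [18, 19] keep the sources unchanged. They need a coordinator and a number of rounds polynomial in the number of links.

For distributed pricing of unmodified sources, the best general published bound that we know on lost utility and overload is $O(\sqrt{k})$; see [17], and [9] for multipath tolls. The matching lower bound in [9] concerns users redrawn at random in every round, so it does not apply to the fixed population of NUM.

We show that $\sqrt{k}$ can be replaced by $\sqrt{J}$. Let $M$ be the sum of the maximal source rates, and let $R$ be the penalty per unit of overload. Under Assumptions 1 and 2 below, our method satisfies

$$\mathbb{E}\,\mathrm{Reg}_k\le\Big(36\sqrt{J\ln(4kJ\Delta)}\,\lceil\log_2k\rceil+1\Big)R\Delta M .$$

The subgradient bound is $\sqrt{k}\,R\Delta M$. Every round counts toward the regret, including those spent learning. No curvature, nondegeneracy or conditioning constant appears, and neither does the number of links or sources. When $\Delta\ge8J^2$, we also prove a lower bound of $\sqrt{\min\{J,k\}}\,R\Delta M/40$ for all price sequences. In that range, decentralization and ignorance of the utilities cost only logarithmic factors in the worst case.

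The proof rests on two observations.

1. Randomly perturbed prices smooth the dual, but the resulting gradient noise normally restores the $1/\sqrt{k}$ rate. A link can remove almost all of this noise by learning to predict its own flow. The variance *summed over all rounds* is then logarithmic in $k$.
2. The realized flows still fluctuate by order $\sqrt{k}$. However, measured at all reference prices simultaneously, the realized loss is at most twice its conditional mean plus a small term. The fluctuation of the first half of the horizon can therefore be repaid, almost for free, in the second half.

The ingredients have antecedents: accelerated randomized smoothing [7], averaging forms of acceleration [2, 6], exponentiated-gradient regression [12], and re-solving with the remaining capacity [5, 10]. The lower bound follows the pattern of those for the approximate Carathéodory problem [15].

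Section 2 formulates the problem and reviews the subgradient method. Section 3 presents the new method, its analysis and its distributed implementation. Section 4 proves the lower bound, and Section 5 concludes.

### 1.1 Notation, Terminology and Basics

We write $[\cdot]_+$ for the componentwise positive part. For a positive diagonal matrix $\mathbf W$, we set $\|\mathbf u\|_{\mathbf W}^2=\sum_lW_{ll}u_l^2$. The relative entropy of probability vectors is $\mathrm{KL}(\cdot\|\cdot)$. We use two standard facts.

**Lemma 1.1.**

*(a) (Three-point inequality.) If $\mathbf z^+$ minimizes $\mathbf g^T\mathbf u+\frac12\|\mathbf u-\mathbf z\|_{\mathbf W}^2$ over a convex set, then for every $\boldsymbol\mu$ in that set,*
$$\mathbf g^T(\mathbf z^+-\boldsymbol\mu)\le\tfrac12\|\boldsymbol\mu-\mathbf z\|_{\mathbf W}^2-\tfrac12\|\boldsymbol\mu-\mathbf z^+\|_{\mathbf W}^2-\tfrac12\|\mathbf z^+-\mathbf z\|_{\mathbf W}^2 .$$

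*(b) (Hoeffding's lemma [8].) If $X\in[0,1]$ is a random variable, then $\ln\mathbb Ee^{sX}\le s\,\mathbb EX+s^2/8$ for all real $s$.*

## 2 The Network Utility Maximization Problem

Let $\mathcal L$ be a finite set of links with capacities $\mathbf c\ge\mathbf 0$, and let $\mathcal S$ be a finite set of sources. Source $i$ has between $1$ and $J$ distinct routes, each a nonempty set of links. Their union $\mathcal L(i)$ has at most $\Delta$ links. The set $O_i$ of *options* consists of these routes and the empty set, which stands for not sending. The incidence vector of option $o$ is $\mathbf a_o\in\{0,1\}^{\mathcal L}$.

We describe a source by the values of its units of traffic.

**Assumption 1.** *Source $i$ is a fixed measure $m_i$, of mass $M_i>0$ and with finite first moment, on vectors $\mathbf v=(v_o)_{o\in O_i}$ with $v_\emptyset=0$. At prices $\boldsymbol\lambda\in\mathbb R^{\mathcal L}$, a unit with values $\mathbf v$ takes the option $o(\mathbf v,\boldsymbol\lambda)$ that maximizes $v_o-\mathbf a_o^T\boldsymbol\lambda$. Ties are broken in a fixed order.*

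This includes the usual model. Suppose source $i$ has a continuous concave utility $u_i$ of its total rate on $[0,M_i]$, with $u_i(0)=0$. Give the unit $x\in[0,M_i]$ the value $u_i'(x)$ on every route. The source then uses a cheapest route, at a rate that maximizes utility minus payment. Assumption 1 also covers indivisible demands and users with private preferences among routes.

The total utility and the link flows induced by $\boldsymbol\lambda$ are

$$U(\boldsymbol\lambda)=\sum_i\int v_{o(\mathbf v,\boldsymbol\lambda)}\,dm_i,\qquad \mathbf f(\boldsymbol\lambda)=\sum_i\int\mathbf a_{o(\mathbf v,\boldsymbol\lambda)}\,dm_i .$$

The NUM problem is to assign units to options, fractionally if desired, so as to maximize total utility with link flows at most $\mathbf c$. Its value is $g_{\rm opt}$. Given a penalty $R>0$, the *regret* of the prices $\boldsymbol\lambda^1,\dots,\boldsymbol\lambda^k$ is

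$$\mathrm{Reg}_k=k\,g_{\rm opt}-\sum_{t=1}^kU(\boldsymbol\lambda^t)+R\,\Big\|\Big[\sum_{t=1}^k\mathbf f(\boldsymbol\lambda^t)-k\mathbf c\Big]_+\Big\|_1 . \tag{2.1}$$

As in any guarantee for averaged iterates, spare capacity in one round offsets excess in another.

Let $\mathcal S(l)=\{i: l\in\mathcal L(i)\}$, and discard the links for which this set is empty. Put

$$Y_l=\sum_{i\in\mathcal S(l)}M_i,\qquad M=\sum_iM_i,\qquad P=R\Delta,\qquad B=PM .$$

Then $0\le f_l\le Y_l$ and $R\sum_lY_l\le B$.

**Assumption 2.** *Link $l$ knows $k,J,\Delta,R$ and $c_l$, as well as the routes and the mass $M_i$ of each $i\in\mathcal S(l)$. In each round every link announces a base price and a posted price, which may be negative. Sources respond to the posted prices. Link $l$ sees the total base price and total posted price of each route of each $i\in\mathcal S(l)$. Its only traffic measurement is its own flow $f_l$.*

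### 2.1 The Dual and its Properties

The dual objective is $q(\boldsymbol\mu)=F(\boldsymbol\mu)+\mathbf c^T\boldsymbol\mu$, where

$$F(\boldsymbol\mu)=\sum_i\int\max_{o\in O_i}(v_o-\mathbf a_o^T\boldsymbol\mu)\,dm_i=U(\boldsymbol\mu)-\boldsymbol\mu^T\mathbf f(\boldsymbol\mu).$$

The function $F$ is convex, with subgradient $-\mathbf f$. Let $\Omega=[0,R]^{\mathcal L}$. By weak duality, $q\ge g_{\rm opt}$ on $\Omega$. Define

$$D(\boldsymbol\mu,\boldsymbol\lambda)=F(\boldsymbol\mu)-U(\boldsymbol\lambda)+\boldsymbol\mu^T\mathbf f(\boldsymbol\lambda)\ \ge0 . \tag{2.2}$$

This is the surplus that the sources lose if they respond to $\boldsymbol\lambda$ but are charged $\boldsymbol\mu$.

**Lemma 2.1.** *Let $\boldsymbol\xi$ be a standard Gaussian vector and $\sigma>0$. Write $\boldsymbol\lambda=\boldsymbol\eta+\sigma\boldsymbol\xi$ and $F_\sigma(\boldsymbol\eta)=\mathbb EF(\boldsymbol\lambda)$.*

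*(a) $F_\sigma$ is convex, is nondecreasing in $\sigma$, and satisfies $F_\sigma\ge F$ and $\nabla F_\sigma(\boldsymbol\eta)=-\mathbb E\mathbf f(\boldsymbol\lambda)$.*

*(b) For every $\mathbf u$,*
$$F_\sigma(\boldsymbol\eta+\mathbf u)\le F_\sigma(\boldsymbol\eta)+\nabla F_\sigma(\boldsymbol\eta)^T\mathbf u+\frac{\sqrt\Delta}{2\sigma}\sum_lY_lu_l^2 .$$

*(c) For every $\boldsymbol\mu$,*
$$F_\sigma(\boldsymbol\eta)+\nabla F_\sigma(\boldsymbol\eta)^T(\boldsymbol\mu-\boldsymbol\eta)\le F(\boldsymbol\mu)-\mathbb ED(\boldsymbol\mu,\boldsymbol\lambda)+\sigma M\sqrt{J\Delta}.$$

*Proof.* (a) The map $\sigma\mapsto\mathbb EF(\boldsymbol\eta+\sigma\boldsymbol\xi)$ is convex and even, so it is nondecreasing for $\sigma\ge0$. Convexity in $\boldsymbol\eta$ is inherited from $F$. Since $F$ is Lipschitz, we may differentiate under the expectation.

(b) The choice $o=o(\mathbf v,\boldsymbol\lambda)$ of a unit of source $i$ depends only on the prices in $\mathcal L(i)$. Let $\mathbf u_i$ agree with $\mathbf u$ on $\mathcal L(i)$ and vanish elsewhere. Differentiating the Gaussian density shows that this unit contributes
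$$-\sigma^{-1}\mathbb E\big[(\mathbf a_o^T\mathbf u_i)(\boldsymbol\xi^T\mathbf u_i)\big]\le\sigma^{-1}\sqrt\Delta\,\|\mathbf u_i\|_2^2$$
to $\mathbf u^T\nabla^2F_\sigma\mathbf u$. Integrate over the units, and use $\sum_iM_i\|\mathbf u_i\|_2^2=\sum_lY_lu_l^2$ and Taylor's theorem.

(c) The left side equals $\mathbb E[U(\boldsymbol\lambda)-\boldsymbol\mu^T\mathbf f(\boldsymbol\lambda)]-\sigma\,\mathbb E[\boldsymbol\xi^T\mathbf f(\boldsymbol\lambda)]$. The first term is $F(\boldsymbol\mu)-\mathbb ED(\boldsymbol\mu,\boldsymbol\lambda)$. The second is at most $\sigma M\sqrt{J\Delta}$, because
$$\mathbb E\max_{o\in O_i}(\mathbf a_o^T\boldsymbol\xi)^2\le J\Delta . \tag{2.3}$$
□

### 2.2 The Dual Subgradient Method

The classical method starts from $\boldsymbol\lambda^1=\mathbf 0$. It obtains $\lambda_l^{t+1}$ by projecting $\lambda_l^t+\alpha_l(f_l(\boldsymbol\lambda^t)-c_l)$ onto $[0,R]$. We record its behavior for comparison.

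**Proposition 2.1.**

*(a) With $\alpha_l=R/(Y_l\sqrt k)$, we have $\mathrm{Reg}_k\le B\sqrt k$.*

*(b) Let $k$ be even and $0<\alpha\le2$. There is a one-link instance with $J=\Delta=M=R=1$ on which the stepsize $\alpha$ gives $\mathrm{Reg}_k\ge\sqrt k/8$.*

*Proof.* (a) Fix $\boldsymbol\mu\in\Omega$. If $c_l\le Y_l$, the usual subgradient estimate gives
$$\sum_t(c_l-f_l(\boldsymbol\lambda^t))(\lambda_l^t-\mu_l)\le\frac{R^2}{2\alpha_l}+\frac{\alpha_lkY_l^2}{2}=RY_l\sqrt k .$$
If $c_l>Y_l$, the price stays at zero and this sum is nonpositive. Add over $l$, use $g_{\rm opt}\le q(\boldsymbol\lambda^t)=U(\boldsymbol\lambda^t)+(\mathbf c-\mathbf f(\boldsymbol\lambda^t))^T\boldsymbol\lambda^t$, and maximize over $\boldsymbol\mu$.

(b) First let $c=0$, and give every unit the value $1/2$. The source sends in at least $\min\{k,1/(2\alpha)\}$ rounds, and each of them adds $1/2$ to the regret.

Next let $c=1/2$, and put mass $1/2$ at each of the values $\alpha/8$ and $3\alpha/8$. The price alternates between $0$ and $\alpha/2$, and the regret is $k\alpha/16$.

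The larger of these two regrets is at least $\sqrt k/8$. □

## 3 A Fast Pricing Method

### 3.1 The Method

We use the parameters

$$\Lambda=\ln(4kJ\Delta),\qquad\kappa=3\sqrt{J\Lambda},\qquad\sigma_t=\frac{2R\sqrt\Delta}{\kappa t},\qquad W_{ll}=\frac{\kappa Y_l}{R},$$

and a grid with $N=(4kJ\Delta)^4$ steps of size $\gamma=4P/N$.

Each link keeps a probability distribution on hypothetical users. A *type* for link $l$ is a pair $(i,\boldsymbol\theta)$ with $i\in\mathcal S(l)$ and $\boldsymbol\theta\in\{0,-\gamma,\dots,-N\gamma\}^{O_i}$. Let $\boldsymbol\phi_l(\boldsymbol\lambda)$ be the 0–1 vector, indexed by types, that records whether the option maximizing $\theta_o-\mathbf a_o^T\boldsymbol\lambda$ contains $l$.

The method runs in stages, and rounds are numbered from $1$ within each stage. We write $\mathbb E_t$ for expectation conditional on everything that precedes the drawing of $\boldsymbol\xi^t$.

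> **Stage$(n,\mathbf d)$**
>
> **Input:** a length $n\le k$ and target flows $\mathbf d\in\mathbb R^{\mathcal L}$.
>
> **Step 0.** Set $\mathbf z^0=\bar{\mathbf z}^0=\mathbf 0$. Let $\mathbf w_l^1$ spread mass $M_i/Y_l$ uniformly over the types of each $i\in\mathcal S(l)$.
>
> **Step $t$** $(t=1,\dots,n)$. Each link $l$ does the following.
>
> (A) **Posting.** Draw an independent standard Gaussian $\xi_l^t$. The base and posted prices are
> $$\eta_l^t=\frac{(t-1)\bar z_l^{t-1}+z_l^{t-1}}{t},\qquad\lambda_l^t=\eta_l^t+\sigma_t\xi_l^t .$$
>
> (B) **Flow estimate.** Observe $f_l(\boldsymbol\lambda^t)$ and compute
> $$\varepsilon_l^t=\frac{f_l(\boldsymbol\lambda^t)}{Y_l}-\langle\mathbf w_l^t,\boldsymbol\phi_l(\boldsymbol\lambda^t)\rangle,\qquad G_l^t=Y_l\Big(\langle\mathbf w_l^t,\mathbb E_t\boldsymbol\phi_l(\boldsymbol\lambda^t)\rangle+\varepsilon_l^t\Big).$$
>
> (C) **Model update.** Multiply $\mathbf w_l^t$ componentwise by $\exp(4\varepsilon_l^t\boldsymbol\phi_l(\boldsymbol\lambda^t))$, and normalize to obtain $\mathbf w_l^{t+1}$.
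>
> (D) **Price update.** Let $z_l^t$ be the projection of $z_l^{t-1}+(G_l^t-d_l)/W_{ll}$ onto $[0,R]$. Set $\bar z_l^t=((t-1)\bar z_l^{t-1}+z_l^t)/t$.

> **Fast Pricing Method**
>
> **Initialization.** Set $K=k$ and $\mathbf b=k\mathbf c$.
>
> **While $K\ge2$:** let $n=\lfloor K/2\rfloor$ and run Stage$(n,\mathbf b/K)$. Subtract the $n$ observed flow vectors from $\mathbf b$, and subtract $n$ from $K$.
>
> **Last round.** Post the prices $\mathbf 0$.

**Theorem 3.1.** *Under Assumptions 1 and 2, the fast pricing method has the following properties for every $R>0$ and $k\ge2$.*

*(1) Its regret satisfies*
$$\mathbb E\,\mathrm{Reg}_k\le E_k:=\Big(36\sqrt{J\ln(4kJ\Delta)}\,\lceil\log_2k\rceil+1\Big)R\Delta M .$$

*(2) Suppose that $q(\boldsymbol\mu^*)=g_{\rm opt}$ for some $\boldsymbol\mu^*\in[0,R/2]^{\mathcal L}$. Let $\bar U$ and $\bar{\mathbf f}$ be the unweighted averages of the utilities and flows over all $k$ rounds. Then*
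$$\mathbb E|g_{\rm opt}-\bar U|\le\frac{E_k}{k},\qquad\mathbb E\big\|[\bar{\mathbf f}-\mathbf c]_+\big\|_1\le\frac{2E_k}{Rk}.$$

*(3) The vector $\bar{\mathbf z}$ at the end of the first stage satisfies*
$$\mathbb Eq(\bar{\mathbf z})-\min_\Omega q\le\frac{9\sqrt{J\ln(4kJ\Delta)}\;R\Delta M}{\lfloor k/2\rfloor}.$$

### 3.2 Convergence Analysis

The next three lemmas concern a single stage, and expectations in them are conditional on the earlier stages.

We have $\boldsymbol\eta^t\in\Omega$, so $\mathbf a_o^T\boldsymbol\eta^t\in[0,P]$ for every option $o$. Let $\nu_i^t=\sigma_t\max_{o\in O_i}|\mathbf a_o^T\boldsymbol\xi^t|$. By (2.3) and $\Lambda\ge\ln4$,

$$\mathbb E(\nu_i^t)^2\le\sigma_t^2J\Delta=\frac{4P^2}{9\Lambda t^2}\le\frac{P^2}{3t^2}. \tag{3.1}$$

For a value vector $\mathbf v$, put $\bar v_o=v_o-\max_{o'}v_{o'}\le0$. This shift does not affect the unit's choices.

The first lemma bounds the total variance of the flow estimates.

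**Lemma 3.1.** *Let $\mathbf e^t=\mathbf G^t-\mathbb E_t\mathbf f(\boldsymbol\lambda^t)$. Then $\mathbb E_t\mathbf e^t=\mathbf 0$, and for every link $l$,*
$$\sum_{t=1}^n\mathbb E(e_l^t)^2\le\kappa^2Y_l^2 .$$

*Proof.* Step (B) gives $e_l^t=Y_l(\varepsilon_l^t-\mathbb E_t\varepsilon_l^t)$. It therefore suffices to show that $\sum_t\mathbb E(\varepsilon_l^t)^2\le\kappa^2$.

*A reference distribution.* For a unit $\mathbf v$ of source $i$, let $v'_o=\max\{\bar v_o,-4P\}$, and obtain $\boldsymbol\theta$ by rounding $\mathbf v'$ down to the grid.

If $\nu_i^t\le P$, all option prices lie in $[-P,2P]$. An option with $\bar v_o\le-4P$ is then a maximizer for neither $\mathbf v$ nor $\mathbf v'$, so these two vectors make the same choice.

The vectors $\mathbf v'$ and $\boldsymbol\theta$ make the same choice unless two of the numbers $v'_o-\mathbf a_o^T\boldsymbol\lambda^t$ are within $\gamma$ of each other. There are at most $J^2$ pairs. Each difference is conditionally Gaussian with standard deviation at least $\sigma_t$, because distinct options differ on some link.

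Let $\beta_t$ be the probability that $\mathbf v$ and $\boldsymbol\theta$ choose differently in round $t$. By (3.1),
$$\sum_t\beta_t\le\sum_t\Big(\frac1{3t^2}+\frac{J^2\gamma}{\sigma_t}\Big)\le1+\frac{2\kappa J^2k^2\sqrt\Delta}{N}\le2 .$$
For the last inequality, put $X=4kJ\Delta$. Then $\kappa\le3\sqrt{JX}$, so the numerator is at most $X^3$.

Let $\mathbf w^*$ be the image of the measures $m_i/Y_l$, $i\in\mathcal S(l)$, under this rounding. Define
$$\rho_t=f_l(\boldsymbol\lambda^t)/Y_l-\langle\mathbf w^*,\boldsymbol\phi_l(\boldsymbol\lambda^t)\rangle .$$
Integrating the preceding bound over the units gives $\sum_t\mathbb E|\rho_t|\le2$. Moreover, $\mathbf w^*$ and $\mathbf w_l^1$ assign the same mass to each source, so
$$\mathrm{KL}(\mathbf w^*\|\mathbf w_l^1)\le(J+1)\ln(N+1)\le9J\Lambda .$$

*The learning estimate.* We argue as in [12]. Write $\varepsilon=\varepsilon_l^t\in[-1,1]$ and $\boldsymbol\phi=\boldsymbol\phi_l(\boldsymbol\lambda^t)$. By Lemma 1.1(b),
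$$\begin{aligned}
\mathrm{KL}(\mathbf w^*\|\mathbf w_l^{t+1})-\mathrm{KL}(\mathbf w^*\|\mathbf w_l^t)&=\ln\langle\mathbf w_l^t,e^{4\varepsilon\boldsymbol\phi}\rangle-4\varepsilon\langle\mathbf w^*,\boldsymbol\phi\rangle\\
&\le4\varepsilon(\rho_t-\varepsilon)+2\varepsilon^2\\
&\le4|\rho_t|-2\varepsilon^2 .
\end{aligned}$$
Summing over $t$ yields $\sum_t\mathbb E(\varepsilon_l^t)^2\le\frac92J\Lambda+4\le9J\Lambda=\kappa^2$. □

Let $q_{\mathbf d}(\boldsymbol\mu)=F(\boldsymbol\mu)+\mathbf d^T\boldsymbol\mu$. For each fixed $\boldsymbol\mu$, let $\bar D_t(\boldsymbol\mu)=\mathbb E_tD(\boldsymbol\mu,\boldsymbol\lambda^t)$. The next lemma is an accelerated estimate in which the nonnegative terms $\bar D_t$ are retained.

**Lemma 3.2.** *There is a random variable $Z_1$, with $\mathbb EZ_1\le3\kappa B$, such that simultaneously for all $\boldsymbol\mu\in\Omega$,*
$$n\,q_{\mathbf d}(\bar{\mathbf z}^n)+\sum_{t=1}^n\bar D_t(\boldsymbol\mu)\le n\,q_{\mathbf d}(\boldsymbol\mu)+Z_1 .$$

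*Proof.* Put $q_t(\boldsymbol\mu)=F_{\sigma_t}(\boldsymbol\mu)+\mathbf d^T\boldsymbol\mu$ and $\mathbf s^t=\mathbf z^t-\mathbf z^{t-1}$. Then
$$\mathbf g^t:=\nabla q_t(\boldsymbol\eta^t)=\mathbf d-\mathbf G^t+\mathbf e^t,\qquad\bar{\mathbf z}^t-\boldsymbol\eta^t=\mathbf s^t/t .$$
Lemma 2.1(b) and the choice of $\sigma_t$ give
$$t\,q_t(\bar{\mathbf z}^t)\le t\,q_t(\boldsymbol\eta^t)+t(\mathbf g^t)^T(\bar{\mathbf z}^t-\boldsymbol\eta^t)+\tfrac14\|\mathbf s^t\|_{\mathbf W}^2 .$$
Substitute $t\bar{\mathbf z}^t=(t-1)\bar{\mathbf z}^{t-1}+\mathbf z^t$. Convexity and $q_t\le q_{t-1}$ imply
$$t\,q_t(\bar{\mathbf z}^t)-(t-1)q_{t-1}(\bar{\mathbf z}^{t-1})\le q_t(\boldsymbol\eta^t)+(\mathbf g^t)^T(\mathbf z^t-\boldsymbol\eta^t)+\tfrac14\|\mathbf s^t\|_{\mathbf W}^2, \tag{3.2}$$
where the subtracted term is zero for $t=1$.

We split $\mathbf z^t-\boldsymbol\eta^t=(\boldsymbol\mu-\boldsymbol\eta^t)+(\mathbf z^t-\boldsymbol\mu)$. By Lemma 2.1(c),
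$$q_t(\boldsymbol\eta^t)+(\mathbf g^t)^T(\boldsymbol\mu-\boldsymbol\eta^t)\le q_{\mathbf d}(\boldsymbol\mu)-\bar D_t(\boldsymbol\mu)+\frac{2B}{3t\sqrt\Lambda}.$$
By Lemma 1.1(a), applied to step (D),
$$(\mathbf d-\mathbf G^t)^T(\mathbf z^t-\boldsymbol\mu)\le\tfrac12\|\boldsymbol\mu-\mathbf z^{t-1}\|_{\mathbf W}^2-\tfrac12\|\boldsymbol\mu-\mathbf z^t\|_{\mathbf W}^2-\tfrac12\|\mathbf s^t\|_{\mathbf W}^2 .$$
By Young's inequality,
$$(\mathbf e^t)^T(\mathbf z^t-\boldsymbol\mu)\le\tfrac14\|\mathbf s^t\|_{\mathbf W}^2+\|\mathbf e^t\|_{\mathbf W^{-1}}^2+(\mathbf e^t)^T(\mathbf z^{t-1}-\boldsymbol\mu).$$

Insert these three bounds in (3.2). The terms in $\mathbf s^t$ cancel. Sum over $t$, and use $q_n\ge q_{\mathbf d}$ and $\|\boldsymbol\mu\|_{\mathbf W}^2\le\kappa B$. This proves the inequality with
$$Z_1=\frac{\kappa B}{2}+\frac{2B(1+\ln n)}{3\sqrt\Lambda}+\sum_t\|\mathbf e^t\|_{\mathbf W^{-1}}^2+\sum_t(\mathbf e^t)^T\mathbf z^{t-1}+R\Big\|\sum_t\mathbf e^t\Big\|_1 .$$

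The second term is at most $\kappa B/2$, since $1+\ln n\le\Lambda$. By Lemma 3.1, the third has mean at most $\kappa B$, and the fourth has mean zero. Orthogonality of martingale differences gives $\mathbb E|\sum_te_l^t|\le\kappa Y_l$, so the fifth has mean at most $\kappa B$. □

We now pass from conditional means to the traffic actually sent. Their difference can be of order $\sqrt n$, but allowing a factor of two removes this term.

**Lemma 3.3.** *There is a random variable $Z_2$, with $\mathbb EZ_2\le6\kappa B$, such that simultaneously for all $\boldsymbol\mu\in\Omega$,*
$$\sum_{t=1}^nD(\boldsymbol\mu,\boldsymbol\lambda^t)\le2\sum_{t=1}^n\bar D_t(\boldsymbol\mu)+Z_2 .$$

*Proof.* Fix a unit $\mathbf v$ of source $i$. Let $I_{t,o}$ indicate that it takes option $o$ in round $t$, and let $p_{t,o}=\mathbb E_tI_{t,o}$. Its contribution to $D(\boldsymbol\mu,\boldsymbol\lambda^t)$ is $\sum_oI_{t,o}\delta_o(\boldsymbol\mu)$, where
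$$\delta_o(\boldsymbol\mu)=h(\boldsymbol\mu)-\bar v_o+\mathbf a_o^T\boldsymbol\mu,\qquad h(\boldsymbol\mu)=\max_{o'}(\bar v_{o'}-\mathbf a_{o'}^T\boldsymbol\mu). \tag{3.3}$$
On $\Omega$ we have $-P\le h\le0$ and $0\le\delta_o\le|\bar v_o|+P$. The total mass of the units is $M$, so it suffices to prove
$$\mathbb E\sup_{\boldsymbol\mu\in\Omega}\sum_{t,o}(I_{t,o}-2p_{t,o})\,\delta_o(\boldsymbol\mu)\le6\kappa P . \tag{3.4}$$

*Options with $\bar v_o<-4P$.* If such an option is taken in round $t$, comparison with an option of highest value gives $|\bar v_o|\le P+2\nu_i^t$. Hence $\nu_i^t>3P/2$, and
$$\delta_o\le2P+2\nu_i^t\le3(\nu_i^t)^2/P .$$
Only one option is taken in each round. By (3.1), these options contribute at most $\sum_tP/t^2\le2P$ to (3.4).

From now on, sums over $o$ range over the remaining options, for which $0\le\delta_o\le5P$. Call round $t$ *early* for $o$ if $\sum_{s<t}p_{s,o}<\Lambda$, and *late* otherwise. This is decided before round $t$. Put
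$$T_o=\sum_{t\text{ early}}(I_{t,o}-p_{t,o}),\qquad S_o=\sum_{t\text{ late}}(I_{t,o}-2p_{t,o}).$$
The sum of $p_{t,o}$ over the early rounds is at most $\Lambda+1$. It is at least $\Lambda$ if a late round exists. In either case,
$$\sum_t(I_{t,o}-2p_{t,o})\le T_o+[S_o-\Lambda]_+ .$$

*Late rounds.* If $I$ is Bernoulli with mean $p$, then $\mathbb Ee^{I-2p}=(1+(e-1)p)e^{-2p}\le1$. Successive conditioning gives $\mathbb Ee^{S_o}\le1$, and so $\mathbb E[S_o-\Lambda]_+\le e^{-\Lambda}$. These terms contribute at most $5P(J+1)e^{-\Lambda}\le5P/2$.

*Early rounds.* Let $\omega_o\in[-1,1]$ be fixed numbers. Then $\sum_o\omega_oT_o$ is a sum of martingale differences. At most one indicator is nonzero in a round. Thus the conditional variance in round $t$ is at most the sum of $p_{t,o}$ over the options for which $t$ is early. It follows that
$$\mathbb E\Big|\sum_o\omega_oT_o\Big|\le\sqrt{(J+1)(\Lambda+1)}\le2\sqrt{J\Lambda}=\frac{2\kappa}{3}.$$
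By (3.3),
$$\sup_{\boldsymbol\mu\in\Omega}\sum_oT_o\delta_o(\boldsymbol\mu)\le P\Big|\sum_oT_o\Big|+\Big|\sum_o\bar v_oT_o\Big|+R\sum_{l\in\mathcal L(i)}\Big|\sum_oa_{ol}T_o\Big| .$$
The right side has mean at most $(P+4P+P)\cdot2\kappa/3=4\kappa P$.

The three contributions add to $(4\kappa+9/2)P$. Since $\kappa\ge3$, this proves (3.4). □

The factor two in Lemma 3.3 is the reason each stage uses only half of the remaining rounds.

*Proof of Theorem 3.1.* (1) For $K\ge0$ and $\mathbf b\in\mathbb R^{\mathcal L}$, define
$$\Psi(K,\mathbf b)=\min_{\boldsymbol\mu\in\Omega}\{KF(\boldsymbol\mu)+\mathbf b^T\boldsymbol\mu\}.$$
Then $\Psi(k,k\mathbf c)\ge kg_{\rm opt}$ and $\Psi(0,\mathbf b)=-R\|[-\mathbf b]_+\|_1$.

Consider a stage that starts from $(K,\mathbf b)$ and ends at $(K-n,\mathbf b')$. Let $\mathbf d=\mathbf b/K$ and $V=\min_\Omega q_{\mathbf d}$, so that $\Psi(K,\mathbf b)=KV$. Since $q_{\mathbf d}(\bar{\mathbf z}^n)\ge V$, Lemmas 3.2 and 3.3 give
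$$\sum_{t=1}^nD(\boldsymbol\mu,\boldsymbol\lambda^t)\le2n\,(q_{\mathbf d}(\boldsymbol\mu)-V)+Z\qquad\text{for all }\boldsymbol\mu\in\Omega,$$
where $Z=2Z_1+Z_2$ has conditional mean at most $12\kappa B$. By (2.2) and $K\ge2n$,
$$\begin{aligned}
\sum_{t=1}^nU(\boldsymbol\lambda^t)+(K-n)F(\boldsymbol\mu)+(\mathbf b')^T\boldsymbol\mu&=Kq_{\mathbf d}(\boldsymbol\mu)-\sum_{t=1}^nD(\boldsymbol\mu,\boldsymbol\lambda^t)\\
&\ge KV+(K-2n)(q_{\mathbf d}(\boldsymbol\mu)-V)-Z\\
&\ge KV-Z .
\end{aligned}$$
Minimizing over $\boldsymbol\mu$ yields
$$\Psi(K,\mathbf b)\le\sum_{t=1}^nU(\boldsymbol\lambda^t)+\Psi(K-n,\mathbf b')+Z . \tag{3.5}$$

In the last round every unit takes an option of highest value, so $D(\boldsymbol\mu,\mathbf 0)\le B$ by (3.3). The same identity then gives (3.5) with $K=n=1$ and $Z=B$.

Now add (3.5) over the $\lceil\log_2k\rceil$ stages and the last round. The final value of $\mathbf b$ is $k\mathbf c$ minus the total flow. Hence
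$$\mathbb E\,\mathrm{Reg}_k\le12\kappa B\lceil\log_2k\rceil+B=E_k .$$

(2) Let $A=\|[\bar{\mathbf f}-\mathbf c]_+\|_1$. Averaging $D(\boldsymbol\mu^*,\boldsymbol\lambda^t)\ge0$ over all rounds gives
$$\bar U\le g_{\rm opt}+(\boldsymbol\mu^*)^T(\bar{\mathbf f}-\mathbf c)\le g_{\rm opt}+RA/2 .$$
Since $\mathrm{Reg}_k/k=g_{\rm opt}-\bar U+RA$, both $RA/2$ and $|g_{\rm opt}-\bar U|$ are at most $\mathrm{Reg}_k/k$.

(3) In the first stage $\mathbf d=\mathbf c$. Apply Lemma 3.2 at a minimizer of $q$ over $\Omega$, and drop the terms $\bar D_t\ge0$. □

### 3.3 Distributed Implementation

Every step uses only the information in Assumption 2. Link $l$ stores its remaining budget $b_l$, the numbers $z_l$ and $\bar z_l$, and the weights $\mathbf w_l$. Its stepsize depends on its own sources only through $Y_l$, in the spirit of the local scaling in [3].

The vector $\boldsymbol\phi_l(\boldsymbol\lambda^t)$ is determined by the posted route prices. Its conditional mean is a vector of Gaussian probabilities in dimension at most $J$. These are determined by the base route prices and the overlaps among each source's routes. No link sees an individual rate, and no network-wide sum is formed.

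Theorem 3.1 counts rounds and treats local arithmetic, including these probabilities, as exact. A link stores at most $(N+1)^{J+1}$ weights per source. This is polynomial in $k$ and $\Delta$ for fixed $J$, but exponential in $J$. For $J=1$, the setting of [3], the probabilities are values of the normal distribution function.

## 4 A Matching Lower Bound

Identical units take the same option in any given round. This alone forces the factor $\sqrt J$.

We use the construction of Alon, Babai and Itai [1] in the following form. For every $n$, there is a multiset of at most $8n^2$ vectors in $\{-1,1\}^n$ such that the coordinates of a uniformly chosen element are unbiased and four-wise independent.

**Theorem 4.1.** *Let $R,M>0$ and $k,J\ge1$, and suppose that $\Delta\ge8J^2$. There is an instance with these parameters that satisfies Assumption 1 and on which every price sequence has*
$$\mathrm{Reg}_k\ge\frac1{40}\sqrt{\min\{J,k\}}\;R\Delta M .$$

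*Proof.* We use one source of mass $M$, all of whose units have the same values.

If $J=1$, give it a route of $\Delta$ links, each of capacity $M/(2k)$, with value $P/2$. If it sends in $s$ rounds, then $\mathrm{Reg}_k=\frac B2|s-\frac12|\ge B/4$.

Let $J\ge2$, and let $n$ be the largest even integer not exceeding $\min\{J,2k\}$. Then $n\ge\frac23\min\{J,k\}$. Repeat the above multiset until it has between $\Delta/2$ and $\Delta$ elements, and create a link $l$ for each element $\boldsymbol\chi^l$. Route $r\in\{1,\dots,n\}$ consists of the links with $\chi_r^l=1$ and has value $P$. The routes are distinct and nonempty. Links on no route contribute zero below and may be discarded.

Choose a probability vector $\mathbf p$ with $kp_r=1/2$ for $r<n$. Since $n$ is even, $kp_n$ is also a half-integer. Set $\mathbf c=M\sum_rp_r\mathbf a_r$. The assignment $\mathbf p$ is feasible, so $g_{\rm opt}=PM$.

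Consider any sequence of choices. Replacing an idle round by route $1$ gains utility $PM$ and adds at most $R\Delta M=PM$ to the penalty. We may therefore assume that there are no idle rounds.

Let route $r$ be used $s_r$ times, and put $x_r=s_r-kp_r$. Then $\sum_rx_r=0$ and $\|\mathbf x\|_2\ge\sqrt n/2$. The cumulative excess flow on link $l$ is $MX_l/2$, where $X_l=\sum_rx_r\chi_r^l$.

For a uniformly chosen link, four-wise independence gives
$$\mathbb EX=0,\qquad\mathbb EX^2=\|\mathbf x\|_2^2,\qquad\mathbb EX^4\le3\|\mathbf x\|_2^4 .$$
By Hölder's inequality, $\mathbb E|X|\ge\|\mathbf x\|_2/\sqrt3$. Hence $\mathbb E[X]_+=\frac12\mathbb E|X|\ge\sqrt n/(4\sqrt3)$, and
$$\mathrm{Reg}_k\ge R\cdot\frac\Delta2\cdot\frac M2\cdot\frac{\sqrt n}{4\sqrt3}\ge\frac B{40}\sqrt{\min\{J,k\}} .$$
□

## 5 Conclusion

For a fixed population of price-taking sources and $\Delta\ge8J^2$, the minimax regret is $R\Delta M\sqrt{\min\{J,k\}}$, up to logarithmic factors in $k$, $J$ and $\Delta$. The subgradient method attains it when $k\le J$. For longer horizons it is attained by the fast pricing method, whose guarantee holds for every $\Delta$. Under Assumption 2, a rate of nearly $1/k$ in utility and feasibility therefore requires neither strong concavity nor any change in the behavior of the sources.

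The guarantee concerns the average traffic at a known horizon, and we have not bounded queue lengths at intermediate times. The method also uses more information at the links than that of [3], and its local storage is exponential in $J$. We leave open whether the same regret can be achieved with small queues at all times and with computation polynomial in $J$.

## References

[1] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7:567–583, 1986.

[2] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 16:697–725, 2006.

[3] A. Beck, A. Nedić, A. Ozdaglar and M. Teboulle. Optimal distributed gradient methods for network resource allocation problems. Manuscript, 2013. Journal version: *IEEE Trans. Control Netw. Syst.*, 1:64–73, 2014.

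[4] Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR*, 269:543–547, 1983. (The origin of the accelerated schemes in [2, 3, 6, 7].)

[5] P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.*, 66:2993–3009, 2020.

[6] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In *ICML*, 2019.

[7] J. C. Duchi, P. L. Bartlett and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 22:674–701, 2012.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[9] D. Jalota, K. Gopalakrishnan, N. Azizan, R. Johari and M. Pavone. Online learning for traffic routing under unknown preferences. arXiv:2203.17150, 2022.

[10] S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.*, 37:313–345, 2012.

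[11] F. P. Kelly, A. K. Maulloo and D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *J. Oper. Res. Soc.*, 49:237–252, 1998.

[12] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.*, 132:1–63, 1997.

[13] X. Lin and N. B. Shroff. Utility maximization for communication networks with multipath routing. *IEEE Trans. Automat. Control*, 51:766–781, 2006.

[14] S. H. Low and D. E. Lapsley. Optimization flow control, I: basic algorithm and convergence. *IEEE/ACM Trans. Netw.*, 7:861–874, 1999.

[15] V. Mirrokni, R. Paes Leme, A. Vladu and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. In *ICML*, 2017.

[16] I. Necoara and J. A. K. Suykens. Application of a smoothing technique to decomposition in convex optimization. *IEEE Trans. Automat. Control*, 53:2674–2679, 2008.

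[17] A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.*, 19:1757–1780, 2009.

[18] R. Paes Leme and S. C. Wong. Computing Walrasian equilibria: fast algorithms and structural properties. In *SODA*, 2017.

[19] E. A. Vorontsova, A. V. Gasnikov, P. E. Dvurechensky, A. S. Ivanova and D. A. Pasechnyuk. Numerical methods for the resource allocation problem in a computer network (in Russian). arXiv:1909.13321.

[20] H. Yu and M. J. Neely. A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs. *SIAM J. Optim.*, 27:759–783, 2017.
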